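\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}

\title{The Best Routing Matrix for Token Based Computation\\ in Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the coalescing random walk (CRW) algorithm every sensor starts with a token, tokens are forwarded at unit rate to random neighbors, and tokens that meet are fused. Saligrama and Alanyali analyzed CRW with uniformly chosen neighbors and left open how much knowledge of the network could save. We settle this question up to absolute constants when that knowledge is used to choose a fixed matrix of forwarding probabilities. On every connected graph of diameter $D$, the least expected number of messages over all such matrices, reversible or not, is of order $\sum_{r=1}^D\nu(r)\log(r+1)$, where $\nu(r)$ is the largest number of nodes at pairwise distance at least $r$. In particular, $O(1)$ messages per node and time $O(D)$ suffice on meshes and tori of fixed dimension $d\ge2$. On every connected $n$-node graph $O(\log^2 n)$ messages per node suffice, and on the ring every matrix needs $\Omega(\log^2n)$. The lower bound persists if CRW switches to flooding at a predetermined time. Finally, we let each node lower its transmission rate to a fixed value, so that waiting is free. On the ring, the least per-node message complexity with expected time at most $Sn$ is then $\Theta(\log^2n/\log S)$ for $4\le S\le n^\gamma$, where $\gamma>0$ is an absolute constant.
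\end{abstract}

\section{Introduction}

Radio transmissions account for much of the energy that a sensor network spends on computing a sum, an average or a maximum. Token based algorithms keep their number small with a simple rule: only a node that holds a token may transmit, and the token leaves with the message. In the algorithm CRW of Saligrama and Alanyali~\cite{SA}, all $n$ nodes start with tokens. Tokens perform random walks, and two tokens that meet fuse their values. The last token carries the exact answer. With uniformly chosen neighbors, CRW uses $O(\log^2n)$ messages per node on the two-dimensional torus and $\Theta(n)$ on the ring.

For conventional gossip it is customary to tune the algorithm to the network. Boyd et al.~\cite{Boyd} optimize the matrix of neighbor selection probabilities. Location information~\cite{DSW,BDTV} and lifted chains~\cite{JSS} give further savings. Saligrama and Alanyali suggest that location awareness may also reduce the energy used by token based algorithms, but do not pursue it. The purpose of this paper is to find how far CRW can be improved, on any given graph, by the choice of its forwarding probabilities.

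Coalescing walks have mostly been studied for a given chain. Cox~\cite{Cox} treated tori. Oliveira~\cite{Oli} bounded the coalescence time of a reversible chain by a constant times its largest hitting time, and further bounds appear in~\cite{CEOR,KMS}. Hermon et al.~\cite{HLYZ} determined the order of the particle density for transitive chains with symmetric rates. Borkar and Miclo~\cite{BM} optimize over the chains on a graph, with average hitting time as the objective. The closest work to ours is that of Salehkaleybar and Golestani~\cite{SG}, who speed up CRW by letting nodes remember where earlier tokens went. Their message bound on the complete graph is $O(n\log n)$, as for CRW. We know of no earlier superlinear lower bound on the number of messages that holds for all forwarding matrices.

\subsection{Routing Matrices for Token Based Algorithms}

We leave the rules of CRW unchanged, except that node $u$ sends to neighbor $v$ with probability $P(u,v)$. The matrix $P$ is computed in advance from the graph.

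The obvious choice directs every token toward a root. This is inefficient on long thin graphs, because tokens travel in single file and seldom catch up with one another. A better choice installs \emph{collectors}, which are pairs of nodes that pass a token back and forth while the tokens behind it arrive. Consider a path with a collector of mean delay $\varepsilon2^j$ every $2^j$ hops. These collectors thin the traffic that originates about $2^j$ hops upstream to about $1/\varepsilon$ messages, but they slow all traffic by a factor $1+\varepsilon$. There are $\log n$ scales, which suggests taking $\varepsilon\approx1/\log n$ at a cost of $\log^2n$ messages per node. We turn this heuristic into a construction for arbitrary graphs. Our main result is that no Markov chain does better than that construction by more than a constant factor.

\subsection{Time and Message Complexities}

Let $D$ be the diameter of the connected graph $G$, and let $\nu(r)$ be the largest number of nodes at pairwise distance at least $r$. Theorems~\ref{thm.upper} and~\ref{thm.lower} show that the least expected number of messages is within absolute constant factors of
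\begin{equation}\label{eq.Lambda}
\Lambda(G)=\sum_{r=1}^{D}\nu(r)\log(r+1).
\end{equation}
The matrix that attains this order finishes in expected time $O(D\log n/\log(D+1))$. This time is also of optimal order whenever $D$ is at least a fixed power of $n$. Table~\ref{table} lists some consequences. The per-node bound $O(\log^2n)$, obtained in~\cite{SA} for graphs with two-dimensional geometry, turns out to be the exact worst case over all connected graphs once $P$ is tuned.

\begin{table}[t]\centering
\begin{tabular}{c|c|c|c}
& Messages per node, & Messages per node, & Time under the matrix\\
& uniform choice~\cite{SA} & best matrix & of Theorem~\ref{thm.upper}\\ \hline
Clique & $\Theta(\log n)$ & $\Theta(1)$ & $O(\log n)$\\
Ring & $\Theta(n)$ & $\Theta(\log^2n)$ & $\Theta(n)$\\
Torus ($d=2$) & $O(\log^2n)$ & $\Theta(1)$ & $\Theta(n^{1/2})$\\
Torus (fixed $d\ge3$) & $O(\log n)$ & $\Theta(1)$ & $\Theta(n^{1/d})$\\
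Worst connected graph & & $\Theta(\log^2n)$ & $\Theta(n)$
\end{tabular}
\caption{Complexities of CRW with $n$ nodes and unit transmission rates.}\label{table}
\end{table}

One may suspect that the factor $\log^2n$ arises only because collectors spend messages in order to wait. Theorem~\ref{thm.trade} shows otherwise. Even if waiting is free, finishing on the ring in expected time $Sn$ costs $\Theta(\log^2n/\log S)$ messages per node, for $4\le S\le n^\gamma$.

\medskip\noindent{\bf Scope:} Forwarding probabilities and rates may depend on the node, but not on the time, on the content of a token, or on earlier messages. Some such restriction is necessary. If every node of a spanning tree keeps track of its children and waits for all of them, then $n-1$ messages suffice. Thus $\Lambda(G)/n$ measures the price of forwarding without memory.

\medskip\noindent{\bf Paper Organization:} Section~\ref{sec.problem} gives the model. Section~\ref{sec.upper} constructs the matrix. Section~\ref{sec.lower} proves the lower bound and extends it to two-phase algorithms. Section~\ref{sec.regular} treats particular topologies, and Section~\ref{sec.trade} gives the tradeoff on the ring. Two proofs are deferred to the appendix.

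\section{Problem Formulation}\label{sec.problem}

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, graph distance $d$ and diameter $D$. Write $B(x,r)=\{v:d(x,v)<r\}$. Logarithms are natural unless a base is shown. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{definition}
A stochastic matrix $P$ on $V$ is a \emph{routing matrix} if $P(u,v)=0$ unless $u$ and $v$ are adjacent. It is a \emph{lazy routing matrix} if positive diagonal entries are also permitted. Every routing matrix is thus a lazy routing matrix.
\end{definition}

Each node $u$ has an independent Poisson clock of unit rate. At every tick it draws an independent destination $v$ from $P(u,\cdot)$, and we say that an \emph{arrow} from $u$ to $v$ occurs. If $u$ holds a token and $v\neq u$, then one message moves the token to $v$, where it is fused with any token already present. A lazy matrix therefore gives node $u$ the transmission rate $1-P(u,u)$. The values carried by tokens are handled as in~\cite{SA} and play no role here.

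Let $X^x_t$ be the position at time $t$ of the token that starts at $x$. It follows the arrows, and is a Markov chain with generator $P-I$. Put
\[
\xi_t=\{X^x_t:x\in V\},\qquad N(t)=\E|\xi_t|,\qquad \tau=\inf\{t:|\xi_t|=1\}.
\]

\begin{definition}
The \emph{time complexity} is $T(P)=\E\tau$. The \emph{message complexity} $M(P)$ is the expected number of messages sent during $[0,\tau]$. Either may be infinite.
\end{definition}

Under a routing matrix, messages are generated at rate $|\xi_t|$. Hence, as in~\cite[Lemma 3.2]{SA},
\begin{equation}\label{eq.M}
M(P)=\E\int_0^\tau|\xi_t|\,dt\ \ge\ \int_0^\infty(N(t)-1)\,dt.
\end{equation}
Two tokens at distance $D$ must make at least $D$ jumps in total before they meet, and each jumps at rate at most one. So every lazy routing matrix satisfies
\begin{equation}\label{eq.T}
T(P)\ge D/2.
\end{equation}

We will use the following properties of the packing numbers.

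\begin{lemma}\label{lem.pack}
For integers $1\le r\le R\le D$:
\begin{itemize}
\item[(a)] $D+1\le r\nu(r)\le2n$, and in particular $\nu(r)\ge2$;
\item[(b)] $R\nu(R)\le3r\nu(r)$;
\item[(c)] $R\nu(R)\log^2(R+1)\le C\sum_{\sqrt R\le i\le R}\nu(i)\log(i+1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A shortest path of length $D$ shows that $\nu(r)\ge\lfloor D/r\rfloor+1$. The balls $B(x,\lceil r/2\rceil)$ around nodes at pairwise distance at least $r$ are disjoint, and each has at least $r/2$ nodes.

(b) Take $\nu(R)\ge2$ centers at pairwise distance at least $R$. From each center follow a shortest path toward another center, and select the nodes at distances $0,r,2r,\ldots$ up to $(R-r)/2$. The selected nodes are at pairwise distance at least $r$. Each center contributes $\lfloor(R/r+1)/2\rfloor\ge R/(3r)$ of them.

(c) Combine (b) with $\sum_{\sqrt R\le i\le R}i^{-1}\log(i+1)\ge c\log^2(R+1)$.
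\end{proof}

\section{A Tree Based Routing Matrix}\label{sec.upper}

\begin{theorem}\label{thm.upper}
Every connected graph has a routing matrix $P$, supported on the edges of a spanning tree, such that
\[
M(P)\le C\Lambda(G)\qquad\text{and}\qquad T(P)\le C\,\frac{D\log n}{\log(D+1)}.
\]
\end{theorem}

\subsection{Construction}

In a rooted tree, the \emph{depth} of $v$ is its tree distance from the root. The \emph{height} $h(v)$ is the length of a longest path that descends from $v$. We need a tree with few nodes of large height. The next lemma is proved in the appendix by repeated use of the shallow-light tree construction of~\cite{ABP,KRY}.

\begin{lemma}\label{lem.tree}
For every $o\in V$ there is a spanning tree rooted at $o$ with
\[
h(o)\le8D\qquad\text{and}\qquad\sum_{v\in V}\log^2(2+h(v))\le C\Lambda(G).
\]
\end{lemma}

Fix such a tree. For $j\ge1$ define the nested sets of collectors
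\[
U_j=\{v\ne o:\ 2^j\text{ divides the depth of }v,\ \ h(v)\ge2^j\}.
\]
The \emph{level} of $v\in U_1$ is $j(v)=\max\{j:v\in U_j\}$. Its \emph{delay} is
\[
w(v)=\left\lceil\frac{2^{j(v)}}{\log_2h(v)}\right\rceil .
\]
All other nodes $v\ne o$ have $w(v)=1$. For each $v\in U_1\cup\{o\}$ choose a child $v'$. The matrix $P$ is as follows.
\begin{itemize}
\item A node $v\ne o$ sends to its parent with probability $1/w(v)$, and otherwise to $v'$.
\item The root always sends to $o'$.
\end{itemize}
Each $v'$ has odd depth, so it always sends to $v$. A token that reaches a collector $v$ therefore stays in $\{v,v'\}$ until an arrow takes it from $v$ to the parent of $v$. A token that reaches $o$ stays in $\{o,o'\}$ forever.

\subsection{Time and Message Complexities}

We first show that the collectors of lower level do not delay a token by much.

\begin{lemma}\label{lem.late}
There is an absolute constant $\kappa\ge32$ such that for all $x\in V$, $j\ge1$ and $t\ge\kappa2^j$,
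\[
\Prob\big(X^x\text{ has not visited }U_j\cup\{o\}\text{ by time }t\big)\le\exp(-jt/2^{j+4}).
\]
\end{lemma}

\begin{proof}
Let $x=v_0,v_1,\ldots,v_\ell$ be the path toward the root, stopped at its first node in $U_j\cup\{o\}$. Since $h(v_i)\ge i$, we have $\ell<2^{j+1}$. Every collector among $v_0,\ldots,v_{\ell-1}$ has level less than $j$. A collector of level $k$ has delay at most $1+2^k/k$, so
\[
\max_{i<\ell}w(v_i)\le2^{j+1}/j .
\]

Among any $q$ consecutive nodes of $v_0,\ldots,v_{\ell-1}$, at most $q2^{-k}+1$ have level $k$. The sum of $2^{j(v)}$ over the collectors among them is therefore at most $jq+2^j$. Apply this to the nodes with $i<2^{j/2}$, and then to the remaining nodes, for which $\log_2h(v_i)\ge j/2$. We obtain
\[
\sum_{i<\ell}w(v_i)\le2^{j+1}+\big(j\lceil2^{j/2}\rceil+2^j\big)+\frac2j\big(j2^{j+1}+2^j\big)\le C_02^j
\]
with an absolute constant $C_0$.

The passage times $\theta_i$ from $v_i$ to $v_{i+1}$ are independent. During such a passage, the time spent at $v_i$ is exponential with mean $w(v_i)$, and the time spent at $v_i'$, if any, is stochastically smaller. Take $s=j/2^{j+3}$, so that $2sw(v_i)\le1/2$. The Cauchy--Schwarz inequality gives
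\[
\E e^{s\theta_i}\le(1-2sw(v_i))^{-1}\le e^{4sw(v_i)}.
\]
Thus $\Prob(\sum_i\theta_i>t)\le\exp(4sC_02^j-st)\le e^{-st/2}$ when $t\ge8C_02^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
Let $J$ be the least integer with $2^J>h(o)$. Then $U_J=\emptyset$. Since $D/2\le h(o)\le8D$, we have $2^J\le16D$ and $J\ge c\log(D+1)$.

Once all tokens have visited $o$, at most two remain, and they fuse at the next tick of $o$ or $o'$. Lemma~\ref{lem.late} and a union bound give
\[
T(P)\le\frac12+\kappa2^J+\int_{\kappa2^J}^\infty\min\big(1,ne^{-Jt/2^{J+4}}\big)\,dt .
\]
The integral is at most $2^{J+4}(1+\log n)/J$. As $n\ge D+1$, this proves the time bound. The integral is also at most $n2^{J+4}e^{-2J}$, so $T(P)\le Cn$.

Let $Y_t=|\xi_t\setminus\{o,o'\}|$. By~(\ref{eq.M}), $M(P)\le2T(P)+\int_0^\infty\E Y_t\,dt$. Consider a token that has visited $u\in U_j$ by time $t$. Either it is still in $\{u,u'\}$, or it has used an arrow from $u$ to the parent of $u$. Tokens that use the same arrow are fused, and the expected number of these arrows up to time $t$ is $t/w(u)$. Therefore
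\begin{equation}\label{eq.Y}
\E Y_t\le\sum_{u\in U_j}\Big(2+\frac t{w(u)}\Big)+ne^{-jt/2^{j+4}},\qquad t\ge\kappa2^j .
\end{equation}
We use $Y_t\le n$ for $t\le2\kappa$. We use~(\ref{eq.Y}) on $[\kappa2^j,\kappa2^{j+1}]$ for $1\le j<J$, and on $[\kappa2^J,\infty)$ for $j=J$. The exponential terms contribute at most $n\sum_j2^{j+4}e^{-2j}\le Cn$. Since $w(u)\ge2^j/\log_2h(u)$ on $U_j$, it follows that
\[
M(P)\le Cn+C\sum_{j\ge1}2^j\sum_{u\in U_j}\log h(u).
\]

For $u\in U_j$ take the first $2^{j-1}$ nodes of a longest path that descends from $u$. They have height at least $h(u)/2\ge2^{j-1}$. For fixed $j$ these sets are disjoint, because $u$ is the first node with depth divisible by $2^j$ on the way from any of them to the root. Hence
\[
2^{j-1}\sum_{u\in U_j}\log h(u)\le\sum_{v:\,h(v)\ge2^{j-1}}\log(2h(v)).
\]
Summing over $j$ gives $M(P)\le Cn+C\sum_v\log^2(2+h(v))$. Lemma~\ref{lem.tree} and the identity $\nu(1)=n$ complete the proof.
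\end{proof}

\section{Lower Bound for General Graphs}\label{sec.lower}

\begin{theorem}\label{thm.lower}
For every connected graph and every lazy routing matrix,
\[
\int_0^D(N(t)-1)\,dt\ge c\Lambda(G).
\]
In particular, by~(\ref{eq.M}), every routing matrix has $M(P)\ge c\Lambda(G)$.
\end{theorem}

The idea is to tilt the law of a token so that it leaves a ball sooner. If the tilt costs little entropy, then the motion of the token is predictable. Tokens that start at different stages of the journey then stay apart for a long time. If the tilt costs much entropy, then it shortens the journey appreciably. This cannot happen at many scales unless the journey was very slow to begin with. The tools are standard: an exponential change of measure (a Doob transform) and Pinsker's inequality.

Throughout, $\delta=1/32$. We use Pinsker's inequality in the following form.

\begin{lemma}\label{lem.pinsker}
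Let $\Prob,\Q$ be probability measures with $d\Q/d\Prob=e^Z$, where $Z=-\infty$ is allowed. If the relative entropy $\E^{\Q}Z$ is at most $\delta$, then $\Prob(|Z|\le1)\ge1/2$.
\end{lemma}

\begin{proof}
Pinsker's inequality gives $\E|e^Z-1|\le\sqrt{2\delta}=1/4$. If $|Z|>1$, then $|e^Z-1|>1/2$.
\end{proof}

\subsection{Counting Tokens at One Scale}

Write $\Prob_v$ for the law of a single token $X$ started at $v$. Fix a set $B\subset V$ and a node $x\in B$. Let $\sigma$ be the exit time from $B$, and assume $\Prob_x(\sigma<\infty)>0$. Put $N_B(t)=\E|\xi_t\cap B|$. For $\lambda>0$ define
\begin{equation}\label{eq.phi}
\phi(\lambda)=-\log\E_xe^{-\lambda\sigma},\qquad m=\phi'(\lambda),\qquad H=\phi(\lambda)-\lambda\phi'(\lambda).
\end{equation}
Under the tilted law with density $e^{\phi(\lambda)-\lambda\sigma}$, the mean of $\sigma$ is $m>0$. The relative entropy of this law with respect to $\Prob_x$ is $H\ge0$. In particular $\phi$ is smooth and strictly increasing, and $\phi(\lambda)/\lambda$ is nonincreasing.

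\begin{lemma}\label{lem.one}
For every $\lambda>0$ and $0<t\le m/(64H+8)$,
\[
N_B(t)\ge\frac{\lambda m}{48}-\frac13 .
\]
\end{lemma}

\begin{proof}
Let $\psi(v)=-\log\E_ve^{-\lambda\sigma}\in[0,\infty]$. This function vanishes outside $B$. When $\psi(v)<\infty$, define $\Q_v$ by $d\Q_v/d\Prob_v=e^{\psi(v)-\lambda\sigma}$. By the Markov property, the density restricted to the path up to time $s\wedge\sigma$ is $e^{Z_s}$, where
\[
Z_s=\psi(X_0)-\psi(X_{s\wedge\sigma})-\lambda(s\wedge\sigma).
\]
Under the laws $\Q_v$ the stopped process is again a Markov chain. It stays in $\{\psi<\infty\}$, and $\sigma$ has finite mean. Let $K_s(v)=\E^{\Q}_vZ_s\ge0$ be the relative entropy accumulated by time $s$. Then
\[
K_{s+t}(x)-K_s(x)=\E_x^{\Q}[K_t(X_s);\,s<\sigma].
\]
So $K_s(x)$ is nondecreasing in $s$, and by dominated convergence its limit is $H$. Integrating over $s$ gives
\[
\E_x^{\Q}\int_0^\sigma K_t(X_s)\,ds\le tH .
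\]
Call $v\in B$ \emph{good} if $\psi(v)<\infty$ and $K_t(v)\le\delta$. Under $\Q_x$, the expected time spent at good nodes before $\sigma$ is at least $m-32tH\ge m/2$.

Consider the layers $A_j=\{v\in B:j\le\psi(v)<j+1\}$ for $j=0,1,\ldots$. If $X_0,X_s\in A_j$ and $s<\sigma$, then $Z_s\le1-\lambda s$. Hence
\[
\Q_v(X_s\in A_j,\ s<\sigma)\le\min(1,e^{1-\lambda s}),\qquad v\in A_j .
\]
By the strong Markov property, the expected time spent in any one layer before $\sigma$ under $\Q_x$ is at most $2/\lambda$. So at least $\lambda m/4$ layers contain a good node. Since $t\le m/8$, at least $\lambda m/4-\lambda t-2\ge\lambda m/8-2$ of these layers have $j>\lambda t+1$.

Take such a layer and a good node $v$ in it. By Lemma~\ref{lem.pinsker}, the token that starts at $v$ satisfies $|Z_t|\le1$ with probability at least $1/2$ under the \emph{original} law. On this event $\sigma>t$, since otherwise $Z_t\ge\psi(v)-\lambda t>1$. At time $t$ the token therefore lies in
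\[
A_j'=\{y\in B:\ j-1\le\psi(y)+\lambda t<j+2\}.
\]
Thus $\E|\xi_t\cap A'_j|\ge1/2$. Every node belongs to at most three of the sets $A'_j$, so $3N_B(t)\ge(\lambda m/8-2)/2$.
\end{proof}

\subsection{Summing over Scales}

\begin{lemma}\label{lem.ball}
There is an absolute integer $r_0\ge16$ with the following property. Let $r\ge r_0$ be an integer, let $B=B(x,r)$, and suppose that $\Prob_x(\sigma\le r^2)\ge1/4$. Then
\[
\int_{r^{1/3}}^{r}(N_B(t)-1)^+\,dt\ge c\,r\log^2r .
\]
\end{lemma}

\begin{proof}
The hypothesis gives $\phi(r^{-2})\le1+\log4$. Leaving $B$ takes at least $r$ ticks, so $\phi(1)\ge r\log2\ge r/2$. For large $r$ we may therefore use $u=\phi(\lambda)\in[r^{1/4},r^{1/2}]$ as the variable, and on this range $r^{-2}\le\lambda\le1$. Put
\[
\theta=\frac u\lambda,\qquad\beta=\frac H{\lambda m}\ge0 .
\]
Then $u=\lambda m(1+\beta)$, and
\[
\frac{d\log\theta}{d\log u}=1-\frac u{\lambda m}=-\beta .
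\]
We have $\theta\le r^{9/4}$ at $u=r^{1/4}$, and $\theta\ge\phi(1)\ge r/2$ throughout. Let $\mu$ be the measure $du/u$ on $[r^{1/4},r^{1/2}]$, which has total mass $\frac14\log r$. Integrating the derivatives of $-\log\theta$ and of $1/\theta$ gives
\begin{equation}\label{eq.budget}
\int\beta\,d\mu\le\log(2r^{5/4})\le\frac32\log r,\qquad\int\frac\beta\theta\,d\mu\le\frac2r .
\end{equation}
Let $\mathcal U$ be the set of $u$ at which
\[
\beta\le12\qquad\text{and}\qquad\frac\beta\theta\le\frac{32}{r\log r}.
\]
By~(\ref{eq.budget}) and Markov's inequality, $\mu(\mathcal U)\ge(\frac14-\frac18-\frac1{16})\log r=\frac1{16}\log r$.

For $u\in\mathcal U$ and large $r$ we have $\lambda m\ge u/13$ and
\[
\frac{64H+8}m=\frac{64u\beta}\theta+\frac{8(1+\beta)}\theta\le\frac{2048\,u}{r\log r}+\frac{208}r\le\frac{2049\,u}{r\log r}.
\]
So Lemma~\ref{lem.one} applies at the time $t(u)=r\log r/(2049u)$. For large $r$ this time lies in $[r^{1/3},r]$, and the lemma gives $N_B(t(u))-1\ge u/1000$. Since $|dt|=t(u)\,d\mu(u)$,
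\[
\int_{r^{1/3}}^r(N_B(t)-1)^+\,dt\ge\int_{\mathcal U}\frac{u\,t(u)}{1000}\,d\mu(u)\ge c\,r\log^2r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
We first show that for every integer $r$ with $r_0\le r\le\sqrt D/2$,
\begin{equation}\label{eq.scale}
\int_{r^{1/3}}^{r^2}(N(t)-1)\,dt\ge c\,\nu(2r)\,r\log^2r .
\end{equation}
Take $\nu(2r)\ge2$ disjoint balls $B(x,r)$. Call a ball \emph{fast} if it satisfies the hypothesis of Lemma~\ref{lem.ball}, and \emph{slow} otherwise. Since the balls are disjoint and $N(t)\ge1$, we have $N(t)-1\ge\sum_B(N_B(t)-1)^+$. If at least half of the balls are fast, then~(\ref{eq.scale}) follows from Lemma~\ref{lem.ball}. Otherwise the number $k$ of slow balls exceeds $\nu(2r)/2$, and so $k\ge2$. For $t\le r^2$ every slow ball has $N_B(t)\ge3/4$. Then $N(t)-1\ge3k/4-1\ge k/4$, which again gives~(\ref{eq.scale}).

Let $W=\int_0^D(N(t)-1)\,dt$. Divide~(\ref{eq.scale}) by $r\log r$ and sum over $r$. A given time $t$ occurs only for $\sqrt t\le r\le t^3$, and the sum of $1/(r\log r)$ over such $r\ge r_0$ is at most $3$. Hence
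\[
\sum_{r_0\le r\le\sqrt D/2}\nu(2r)\log r\le CW .
\]
A node whose clock has not ticked still holds a token. So $N(t)-1\ge ne^{-t}-1\ge n/4$ for $t\le1/4$, and $W\ge n/16$. Put $R=\lfloor\sqrt D\rfloor$. Using $\nu(i)\le n$ for $i<2r_0$ and $\nu(i)\le\nu(2\lfloor i/2\rfloor)$ for the other $i$, we obtain
\[
\sum_{i=1}^R\nu(i)\log(i+1)\le CW .
\]
Finally, $D<(R+1)^2$. Parts (b) and (c) of Lemma~\ref{lem.pack} bound the remaining terms of~(\ref{eq.Lambda}) by
\[
3R\nu(R)\sum_{R<i\le D}\frac{\log(i+1)}i\le CR\nu(R)\log^2(R+1)\le CW .\qedhere
\]
\end{proof}

\subsection{Two-Phase Algorithms}

The two-phase algorithm of~\cite{SA} runs CRW until a deterministic time $t_0$, and then floods each surviving token separately to all nodes. Messages are counted per link, so each flood costs at least $n-1$ messages.

\begin{corollary}
For every connected graph, every routing matrix and every $t_0\ge0$, the two-phase algorithm sends at least $c\Lambda(G)$ messages in expectation.
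\end{corollary}

\begin{proof}
The expected number of messages is at least $\int_0^{t_0}(N(t)-1)\,dt+(n-1)N(t_0)$. Since $N$ is nonincreasing and $D\le n-1$, this is at least $\int_0^D(N(t)-1)\,dt$.
\end{proof}

\section{Regular Topologies}\label{sec.regular}

Let $M^*(G)$ be the infimum of $M(P)$ over all routing matrices. Theorems~\ref{thm.upper} and~\ref{thm.lower} and Lemma~\ref{lem.pack}(a) give the following.

\begin{corollary}
For every connected graph, $c\Lambda(G)\le M^*(G)\le C\Lambda(G)$. Consequently,
\[
c\big(n+D\log^2(D+1)\big)\le M^*(G)\le Cn\log^2(D+1).
\]
\end{corollary}

\paragraph{Clique, ring and path:} On the clique $D=1$, so $M^*=\Theta(n)$, and this order is attained in time $O(\log n)$. On the ring and the path $D=\Theta(n)$, so $M^*=\Theta(n\log^2n)$, attained in time $\Theta(n)$. These two graphs are the worst $n$-node graphs up to a constant factor.

\paragraph{Meshes and tori:} Suppose that $|B(x,r)|\ge c_1r^\alpha$ for all $x$ and all integers $1\le r\le D$, where $c_1>0$ and $\alpha>1$ are fixed. The case $\alpha=2$ is the first half of the geometric neighborhood condition of~\cite{SA}. Disjointness of balls gives $\nu(r)\le2^\alpha n/(c_1r^\alpha)$, so $M^*=\Theta(n)$. Meshes and tori with equal sides in a fixed dimension $d\ge2$ satisfy the condition with $\alpha=d$, and have $D=\Theta(n^{1/d})$. On them the matrix of Theorem~\ref{thm.upper} takes time $O(n^{1/d})$, which is optimal by~(\ref{eq.T}).

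\paragraph{Random geometric graphs:} Place $n$ independent uniform points in the unit square, and connect those within distance $\rho=\sqrt{c_2\log n/n}$, where $c_2\ge6$ is fixed. Divide the square into $q^2$ equal cells with $q=\lceil\sqrt5/\rho\rceil$. By a union bound, all cells are occupied with probability tending to one. Points in the same cell, or in cells that share a side, are adjacent. On this event $D=\Theta(q)$. For $2\le r\le D$, any two points in a square block of cells of side $\lfloor r/2\rfloor$ are at graph distance less than $r$, so $\nu(r)=O(q^2/r^2)$. Hence $M^*=\Theta(n)$, attained in the optimal time $\Theta(\sqrt{n/\log n})$.

\section{Tradeoff Between Time and Message Complexity on the Ring}\label{sec.trade}

We now allow lazy matrices, under which a node can hold a token without sending anything. Slower execution can then be exchanged for fewer messages. The next theorem gives the rate of exchange.

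\begin{theorem}\label{thm.trade}
There is an absolute constant $\gamma\in(0,1)$ such that on the $n$-node ring, whenever $4\le S\le n^\gamma$,
\[
c\,\frac{n\log^2n}{\log S}\ \le\ \inf\{M(P):P\text{ a lazy routing matrix},\ T(P)\le Sn\}\ \le\ C\,\frac{n\log^2n}{\log S}.
\]
\end{theorem}

The lower bound is proved in the appendix. It does not follow from Theorem~\ref{thm.lower}, since the time that a token spends waiting no longer counts.

\begin{proof}[Proof of the upper bound]
Number the nodes $0,\ldots,n-1$ around the ring. Put
\[
L=\lceil\log_2n\rceil,\qquad\varepsilon=\frac{\log(S/2)}L\le1,\qquad z=2(1+\varepsilon).
\]
Let $P(0,0)=1$. For $v\ge1$ let $2^{j(v)}$ be the largest power of two dividing $v$, and set $w(v)=1+\varepsilon z^{j(v)}$. Let $P(v,v-1)=1/w(v)$ and $P(v,v)=1-1/w(v)$. The sum of $w$ over the nodes strictly between two consecutive multiples of $2^j$ is at most
\begin{equation}\label{eq.ruler}
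2^j+\varepsilon\sum_{i<j}2^{j-1-i}z^i=2^{j-1}+z^j/2\le z^j .
\end{equation}
Tokens cannot overtake one another, so $\tau$ is the travel time from $n-1$ to $0$. Hence $T(P)\le z^L\le2ne^{\varepsilon L}=Sn$.

Fix $v\ge1$, and let $u_j$ be the least multiple of $2^j$ with $u_j\ge v$. The intervals $[u_j,u_{j+1})$ for $0\le j<L$ cover all nodes whose tokens pass through $v$. A nonempty one equals $[u_j,u_j+2^j)$. By~(\ref{eq.ruler}), all tokens that start in it have reached $u_j$ after a time of mean at most $z^j$. This time is independent of the arrows out of $u_j$. These tokens therefore leave $u_j$ in at most $1+z^j/w(u_j)\le1+1/\varepsilon$ messages on average, and they leave $v$ in no more messages than that. Summing over $j$ and $v$ gives $M(P)\le nL(1+1/\varepsilon)\le2nL^2/\log(S/2)$.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem.tree}}

Put $R_0=D+1$ and $R_k=\lfloor\sqrt{R_{k-1}}\rfloor$, and stop at the first $k^*$ with $R_{k^*}=1$. Note that $R_k\le R_{k-1}/2$, so $R_k\le D$ for $k\ge1$. We build trees $\{o\}=\mathcal T_0\subset\mathcal T_1\subset\cdots\subset\mathcal T_{k^*}$ such that every node is at distance less than $R_k$ from $\mathcal T_k$. The last tree is then spanning.

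Suppose that $\mathcal T_{k-1}$ is given. Choose a maximal set $A$ of nodes at pairwise distance at least $R_k$. Then $|A|\le\nu(R_k)$, and every node is at distance less than $R_k$ from $A$. Since $G$ is connected, so is the auxiliary graph that joins points of $A$ at distance less than $2R_k$. A depth-first traversal of one of its spanning trees yields a walk in $G$ that visits all of $A$. This walk has at most $4R_k\nu(R_k)$ nodes, counted with multiplicity.

Cut the walk into consecutive pieces of $R_{k-1}$ nodes, the last one possibly shorter. Join the first node of each piece to $\mathcal T_{k-1}$ by a shortest path, which has length less than $R_{k-1}$. The number of nodes on the walk and on these paths is at most
\[
8R_k\nu(R_k)+R_{k-1}\le9R_k\nu(R_k),
\]
by Lemma~\ref{lem.pack}(a). Within the union of the walk and the paths, every node is at distance at most $2R_{k-1}$ from $\mathcal T_{k-1}$. Obtain $\mathcal T_k$ by attaching to $\mathcal T_{k-1}$ a breadth-first forest of this union, grown from $\mathcal T_{k-1}$. It contains $A$, as required.

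In the final tree, a node of $\mathcal T_k\setminus\mathcal T_{k-1}$ has height at most $\sum_{i\ge k}2R_{i-1}\le4R_{k-1}$. Likewise $h(o)\le4R_0\le8D$. We count the root with the nodes added at step $k=1$. Since $R_{k-1}<(R_k+1)^2$, Lemma~\ref{lem.pack}(c) gives
\[
\sum_v\log^2(2+h(v))\le C\sum_{k=1}^{k^*}R_k\nu(R_k)\log^2(R_k+1)\le C\sum_{k=1}^{k^*}\ \sum_{\sqrt{R_k}\le i\le R_k}\nu(i)\log(i+1).
\]
Each $i$ appears in at most two of the inner sums, so the right side is at most $C\Lambda(G)$. \hfill$\Box$

\subsection{Proof of the Lower Bound in Theorem~\ref{thm.trade}}

Let $n$ be large, let $4\le S\le n$, and suppose that $T(P)\le Sn$. We show that
\begin{equation}\label{eq.goal}
M(P)\ge c\,\frac{n\log^2n}{\log S}-Cn\log n .
\end{equation}
The theorem follows by taking $\gamma$ small. The condition $n^\gamma\ge4$ then forces $n$ to be large.

\paragraph{Step 1: an arc that is crossed in time.}
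Lift the ring and its arrows periodically to $\mathbb Z$. For integers $a<b$, let $\sigma_{a,b}\in(0,\infty]$ be the first time at which the lifted token from $a$ reaches $b$. As in~(\ref{eq.phi}), put
\[
\phi_{a,b}(\lambda)=-\log\E e^{-\lambda\sigma_{a,b}},\qquad H_{a,b}(\lambda)=\phi_{a,b}(\lambda)-\lambda\phi_{a,b}'(\lambda),
\]
the second whenever the first is finite. Both are nonnegative. By the strong Markov property, both are additive over adjacent intervals.

Two tokens at distance $\lfloor n/2\rfloor$ meet by time $2Sn$ with probability at least $1/2$. So one of them, in one of the two directions, reaches displacement $\lfloor n/4\rfloor$ by that time with probability at least $1/8$. Put $\lambda_0=1/(2Sn)$. After relabeling, $\phi_{0,\lfloor n/4\rfloor}(\lambda_0)\le1+\log8<4$. This interval contains $256$ consecutive intervals of length $n'=\lfloor n/1024\rfloor$. After a translation we may therefore assume that
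\begin{equation}\label{eq.arc}
\phi_{0,n'}(\lambda_0)\le1/64<\delta .
\end{equation}
All intervals below lie in $[0,n']$.

Let $\mathcal R_b$ be the set of distinct finite values among $\sigma_{i,b}$, $0\le i<b$. Each of them is the time of a message from $b-1$ to $b$. Lifted tokens keep their order, so those started in $[0,n']$ stay between $X^0_t$ and $X^0_t+n$. From time $\tau$ on they are congruent modulo $n$, and so they follow at most two trajectories. Thus at most two elements of $\mathcal R_b$ exceed $\tau$, and
\begin{equation}\label{eq.MR}
M(P)\ge\sum_{b=1}^{n'}\E|\mathcal R_b|-2n .
\end{equation}

\paragraph{Step 2: an optimistic crossing time.}
Let $p_i^{\pm}$ be the probabilities that $P$ assigns to the steps from $i$ to $i\pm1$. By~(\ref{eq.arc}), $p_i^+>0$ for $0\le i<n'$. Conditioning on the first jump gives
\[
e^{\phi_{i,i+1}(\lambda)}=\frac{\lambda+p_i^++p_i^--p_i^-\,\E e^{-\lambda\sigma_{i-1,i}}}{p_i^+}.
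\]
The right side is positive and concave on $(0,\infty)$, and it is at most $(\lambda+1)/p_i^+$. Therefore
\begin{equation}\label{eq.step}
\lambda\phi_{i,i+1}'(\lambda)\le1,
\end{equation}
and $\phi_{a,b}(\lambda)=o(\lambda)$ as $\lambda\to\infty$. Define
\[
F_{a,b}=\sup_{\lambda>0}\frac{\phi_{a,b}(\lambda)-\delta}\lambda .
\]
This is the Chernoff bound for a lower quantile of $\sigma_{a,b}$. Up to sign it is the entropic value at risk of~\cite{AJ}.

Since $\phi_{a,b}(1)\ge(b-a)\log2$, the quotient is at least $(b-a)/2$ at $\lambda=1$. By~(\ref{eq.arc}) it is negative for $\lambda\le\lambda_0$. For $\lambda\ge\lambda_0$ it is at most $\phi_{a,b}(\lambda_0)/\lambda_0\le Sn$, and it tends to zero as $\lambda\to\infty$. Hence
\begin{equation}\label{eq.Frange}
(b-a)/2\le F_{a,b}\le Sn,
\end{equation}
and the supremum is attained at some $\lambda_{a,b}$. Differentiating shows that $H_{a,b}(\lambda_{a,b})=\delta$. Put
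\[
k_{a,b}=\lambda_{a,b}F_{a,b}=\phi_{a,b}(\lambda_{a,b})-\delta .
\]

\paragraph{Step 3: $k_{a,b}$ counts messages.}
We claim that
\begin{equation}\label{eq.count}
\E\big|\mathcal R_b\cap[F_{a,b}/2,\,F_{a,b}]\big|\ge\frac{k_{a,b}}{20}-\frac12 .
\end{equation}
Write $\lambda=\lambda_{a,b}$ and $k=k_{a,b}$. By additivity, every subinterval of $[a,b]$ has $H(\lambda)\le\delta$. By~(\ref{eq.step}), $\phi_{i,i+1}(\lambda)\le1+\delta<2$ for $a\le i<b$. As $i$ decreases from $b$ to $a$, the value $\phi_{i,b}(\lambda)$ thus rises from $0$ to $k+\delta$ in steps smaller than $2$.

The interval $[k/2,k]$ contains $\lfloor k/10\rfloor$ disjoint closed intervals of length $4$. The middle half of each contains some $\phi_{i,b}(\lambda)$. Apply Lemma~\ref{lem.pinsker} with $Z=\phi_{i,b}(\lambda)-\lambda\sigma_{i,b}$, for which the relative entropy is $H_{i,b}(\lambda)\le\delta$. It shows that $\lambda\sigma_{i,b}$ lies in that interval of length $4$ with probability at least $1/2$. Summing over the intervals proves~(\ref{eq.count}).

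\paragraph{Step 4: few messages force a delay.}
Consider two adjacent intervals with parameters $(\phi_1,F_1,\lambda_1,k_1)$ and $(\phi_2,F_2,\lambda_2,k_2)$, numbered so that $\lambda_1\le\lambda_2$. Let $F$ be the value for their union. Since $\phi_2(\lambda)/\lambda$ is nonincreasing,
\begin{equation}\label{eq.super}
F\ge\frac{\phi_1(\lambda_1)-\delta}{\lambda_1}+\frac{\phi_2(\lambda_1)}{\lambda_1}\ge F_1+\frac{\phi_2(\lambda_2)}{\lambda_2}=F_1+F_2+\frac{\delta F_2}{k_2}.
\end{equation}
Define the \emph{gain} $g=\log\big(F/(2\sqrt{F_1F_2})\big)\ge0$. If one of $F_1,F_2$ is at least twice the other, then $g\ge\log(3/\sqrt8)>0$. Otherwise $F_2\ge(F_1+F_2)/3$, and~(\ref{eq.super}) gives $g\ge\log(1+\delta/(3k_2))$. In both cases
\begin{equation}\label{eq.gain}
g\ge\frac c{1+k_1+k_2}.
\end{equation}

\paragraph{Step 5: the total gain is small.}
Let $L=\lfloor\frac12\log_2n\rfloor$ and $I=\{2^L,\ldots,n'\}$. Write $F(b,j)$ and $k(b,j)$ for the parameters of the interval $[b-2^j,b]$. Put $f(b,j)=\log(2F(b,j)/2^j)$. By~(\ref{eq.Frange}), $0\le f\le\log(2Sn)$. For $b\in I$ and $0\le j<L$, the gain from joining the two halves of $[b-2^{j+1},b]$ is
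\[
g(b,j)=f(b,j+1)-\tfrac12f(b,j)-\tfrac12f(b-2^j,j).
\]
We have $\sum_{b\in I}f(b-2^j,j)\ge\sum_{b\in I}f(b,j)-2^j\log(2Sn)$. The sum over $j$ therefore telescopes:
\[
\Gamma:=\sum_{b\in I}\sum_{j<L}g(b,j)\le\sum_{b\in I}f(b,L)+2^L\log(2Sn).
\]
By~(\ref{eq.super}), $F$ is superadditive. Splitting $I$ into residue classes modulo $2^L$ gives $\sum_{b\in I}F(b,L)\le2^LF_{0,n'}\le2^LSn$. Since $|I|\ge cn$, Jensen's inequality yields
\begin{equation}\label{eq.Gamma}
\Gamma\le|I|\log\frac{2Sn}{|I|}+\sqrt n\,\log(2Sn)\le Cn\log S .
\end{equation}

\paragraph{Step 6: conclusion.}
For $b\in I$ and $j<L$, call $(b,j)$ \emph{growing} if $F(b,j+1)\ge\frac32F(b,j)$. Put $\tilde k(b,j)=k(b,j)$ for growing pairs and $\tilde k(b,j)=0$ for the others. Let $\tilde K=\sum_{b\in I}\sum_{j<L}\tilde k(b,j)$.

For fixed $b$, the sequence $F(b,j)$ is increasing in $j$. Since $(3/2)^2>2$, any time lies in the window $[F(b,j)/2,F(b,j)]$ for at most two growing pairs $(b,j)$. By~(\ref{eq.MR}) and~(\ref{eq.count}),
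\begin{equation}\label{eq.MK}
M(P)\ge\tilde K/40-nL/4-2n .
\end{equation}

If $(b,j)$ is not growing, then~(\ref{eq.super}) gives $F(b-2^j,j)<F(b,j)/2$, and so $g(b,j)\ge\log(3/\sqrt8)$. If both $(b,j)$ and $(b-2^j,j)$ are growing, we use~(\ref{eq.gain}). It follows that for all $2^{L+1}\le b\le n'$ and $j<L$,
\[
\big(g(b,j)+g(b-2^j,j)\big)\,\big(1+\tilde k(b,j)+\tilde k(b-2^j,j)\big)\ge c .
\]
There are at least $cnL$ such pairs $(b,j)$. Take square roots, sum over these pairs, and apply the Cauchy--Schwarz inequality. This gives
\[
2\Gamma\,(nL+2\tilde K)\ge c\,(nL)^2 .
\]
By~(\ref{eq.Gamma}), $nL+2\tilde K\ge cnL^2/\log S$. Substituting in~(\ref{eq.MK}) proves~(\ref{eq.goal}). \hfill$\Box$

\end{document}
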